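# The Price of Geography in Resource Matching: Water Trading on Branching Rivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a river water market, a seller and a buyer on different forks cannot trade. We ask how much welfare this rule destroys. We use the value-based matching model of Adiga et al., with agents placed by a Poisson process of rate $\rho$ per river reach. Agents have independent, identically distributed roles and monotone portfolios of bounded size, and the market has a regular clearing price. First, we characterize the families of growing rivers on which the loss per agent vanishes for all large $\rho$. For regular self-similar rivers, this happens exactly when the Hack exponent is at least $1/2$. Second, we show that the loss per agent on large binary rivers is $O(\rho^{-2})$, and that this is tight. Our main result concerns Shreve's uniformly random binary river. As this river grows, the loss per agent converges to a limit that is positive for every $\rho$. As $\rho\to\infty$, the limit equals $\exp(-\pi\Lambda+O(\sqrt\Lambda))$, where $\Lambda$ is an explicit constant multiple of $\sqrt\rho$.

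## 1 Introduction

### 1.1 Background

Under prior appropriation, a drought leaves senior right holders with water and junior holders without it. Adiga et al. [1] model the resulting market as a matching of sellers' water units to buyers' needs. They compute a welfare-maximizing trade when value functions are monotone. In their two real basins, agents may trade only if one lies upstream of the other, and they observe less welfare in the basin with fewer compatible pairs. Their synthetic instances use a single stream, where this restriction disappears.

This leaves a basic question open. *How much of the welfare of a single stream survives when the same farmers live on a branching river?* We call the difference the price of geography.

Forks can clearly be costly if the sellers live on one and the buyers on another. We therefore consider populations that are statistically the same everywhere, so that any loss is due to the shape of the river. Two effects then compete. A sub-basin of $m$ reaches has a chance surplus or shortage of order $\sqrt m$. Only agents downstream of it can absorb this imbalance, and they must also serve every other tributary above them. One might expect enough farmers per reach to settle the contest. We show that this is true on some rivers and false, by an exponentially small margin, on the classical random river.

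### 1.2 Contributions

All results use the model of Section 3. Agents are Poisson with rate $\rho$ per reach and have i.i.d. bounded monotone portfolios. Expected net demand crosses zero at a linear rate at a clearing price. The *thickness* $\Lambda=\Theta(\sqrt\rho)$ is the mean number of units offered or demanded on a reach at that price, divided by the standard deviation of the reach's net demand.

**Rivers on which geography is free.** We define a deterministic parameter $\Phi_K(R)$ of a river $R$, computable in one pass over the tree. On a family of growing rivers, the loss per agent tends to zero for all large $\rho$ if and only if $\Phi_K(R)=o(|R|)$ for some $K$ (Corollary 5.2). For regular self-similar rivers, this holds exactly when the main stream is at least of order $\sqrt{|R|}$ in length (Corollary 5.3).

**The worst binary rivers.** For large $\rho$, the loss per agent on every binary river is $O(\rho^{-2}+|R|^{-1})$. Large complete binary trees attain the order $\rho^{-2}$ (Theorem 5.4).

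**Random rivers.** On a uniformly random binary river, the limiting loss per agent is positive at every density. As $\rho\to\infty$, it is
$$\exp\big(-\pi\Lambda+O(\sqrt\Lambda)\big)$$
(Theorem 6.1). For example, suppose each farmer has one unit of uniformly distributed value and, independently, keeps her water with probability $\delta\in(0,1)$. Then the fraction of welfare lost is
$$\exp\Big(-\pi\sqrt{2\rho\,\delta(1-\delta)}+O(\rho^{1/4})\Big).$$

## 2 Related Work

Algorithms for trading on a given compatibility graph appear in Liu et al. [13] and Adiga et al. [1]. Ferguson [6] estimates trade frictions, including infrastructure constraints, in California's water market. Kakade et al. [11] study price variation on random social networks. Akbarpour et al. [2] show that a small excess supply greatly reduces the cost of matching on a line. To our knowledge, the dependence of trading welfare on the branching of a river has not been analyzed. Our random river is due to Shreve [16], and the power law relating stream length to basin size is due to Hack [8].

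The closest mathematical work concerns parking on random trees, where cars drive toward the root until they find a free spot. Lackner and Panholzer [12] and Goldschmidt and Przykucki [7] found a phase transition in this process, and Jones [10] studied it as a model of runoff. Curien and Hénard [5] located the transition on critical Galton–Watson trees with i.i.d. arrivals.

These results do not cover our market. It sends two kinds of traffic downstream, unsold water and unmet demand, and they do not cancel when they meet at a confluence. The quantity that plays the role of arriving cars is heavy-tailed and depends on the entire basin upstream. We do borrow three ideas from this literature: the second-moment balance used heuristically in [7], and the uses of fringe subtrees and of a continuity argument in [5]. Our main new step is to apply that balance to the *smaller* of the two flows, at a price slightly off the clearing price. This yields an upper bound with the same constant $\pi$ as the lower bound.

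## 3 Preliminaries

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Rivers.** A *river* $R$ is a finite rooted tree whose $|R|$ nodes are called *reaches*. Each reach is a segment $[0,1]$ that flows from its head $0$ to its foot $1$. The children of a reach flow into its head. The *sub-basin* $R_e$ consists of reach $e$ and all its descendants. A river is *binary* if each reach has at most two children. As in [1], two agents are *compatible* if one is upstream of the other.

**Agents and welfare.** The *type* of an agent consists of a role, seller or buyer, and a list of at most $k$ water units with values in $[0,1]$. The values are non-decreasing for a seller and non-increasing for a buyer. A valid trade matches seller units to compatible buyer units of at least the same value, using a prefix of each agent's list. Its welfare is the sum of the value differences. For such monotone lists, the prefix condition does not change the maximum welfare [1, proof of Theorem 4.1].

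Agents form a Poisson process of rate $\rho$ on each reach, and their types are i.i.d.

**Prices and thickness.** At a price $t\in[0,1]$, a seller unit is *active* if its value is at most $t$. A buyer unit is active if its value exceeds $t$. Let $z_t$ be the number of active units of an agent, counted positively for a buyer and negatively for a seller. Thus $|z_t|\le k$, and $z_t$ is non-increasing in $t$.

We assume there is a *regular clearing price* $p\in(0,1)$. This means that $\mathbb E|z_p|>0$ and, for some constant $\alpha\ge k$,
$$\alpha^{-1}|t-p|\le|\mathbb E z_t|\le\alpha|t-p|\qquad(0\le t\le1).\tag{1}$$
In particular, $\mathbb Ez_p=0$ and $\mathbb E|z_t-z_p|=|\mathbb Ez_t|$. Define
$$\mu=\rho\,\mathbb E|z_p|,\qquad \sigma^2=\rho\,\mathbb Ez_p^2,\qquad \Lambda=\mu/\sigma .$$
Both $\sigma$ and $\Lambda$ are constant multiples of $\sqrt\rho$. In the example of Section 1.2, $\mathbb Ez_t=1-\delta-t$ and $\mu=\sigma^2=2\rho\delta(1-\delta)$. Unless stated otherwise, implicit constants and the meaning of "large $\rho$" depend only on the type distribution.

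**Remark 3.1.** Roles arise from comparing an agent's priority date with a fixed drought cutoff. Seniority may be correlated with portfolio size and crop values. Types must be independent of location. Condition (1) rules out an atom or a gap in the value distribution at $p$.

**Standard tools.** We use four known facts. Let $T$ be the random river in which each reach independently has zero or two children, each with probability $1/2$. For odd $n$, let $T^{(n)}$ be $T$ conditioned on $|T|=n$. This is *Shreve's random river*, the uniform plane tree on $n$ reaches in which every reach has zero or two children.

- **(F1)** *Poincaré inequality* [14, Chapter 18]. If adding an agent changes a function $F$ of the agents on $R$ by at most that agent's $|z_p|$, then $\operatorname{Var}F\le\sigma^2|R|$.
- **(F2)** *Normal approximation* [4]. Let $Y$ be a compound Poisson variable with jumps bounded by $k$ in absolute value. Let $Z$ be Gaussian with the same mean and variance. Then $|\mathbb E\varphi(Y)-\mathbb E\varphi(Z)|=O(k)$ for every 1-Lipschitz $\varphi$. This is the Wasserstein form of the Berry–Esseen bound, applied to arbitrarily small independent pieces of $Y$.
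- **(F3)** *Fringe subtrees* [3; 9, Theorem 1.3]. For every bounded function $g$ on rivers, $n^{-1}\mathbb E\sum_e g(T^{(n)}_e)\to\mathbb Eg(T)$.
- **(F4)** *Rémy's growth* [15]. Choose a uniform reach $e$ of $T^{(n)}$. Insert directly below it a new reach whose children, in random order, are $e$ and a new leaf. The result is distributed as $T^{(n+2)}$.

## 4 Welfare Loss and Unmatched Units

### 4.1 Problem Definition

Let $W(R)$ be the maximum welfare on $R$. Let $W^0(R)$ be the maximum welfare of the same agents when all pairs are compatible.

**Problem 1 (Price of geography).** Determine the loss per agent,
$$L(R)=\frac{\mathbb E[W^0(R)-W(R)]}{\rho|R|}.$$
For a random river, the expectation includes the choice of the river.

### 4.2 Reduction to Counting

Let $\nu_t$ be the size of a maximum matching of compatible active units at price $t$. Let $a_t$ and $b_t$ be the numbers of active seller and buyer units that it leaves unmatched. Put
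$$D_t=b_t-a_t,\qquad c_t=\min(a_t,b_t),\qquad u_t=a_t+b_t=2c_t+|D_t|.$$
The net demand $D_t$ is the sum of $z_t$ over all agents. We omit the subscript when the price is fixed. Our first lemma is a threshold decomposition of the kind familiar from vertex-weighted matching.

**Lemma 4.1.** *We have $W=\int_0^1\nu_t\,dt$ and $W^0-W=\int_0^1c_t\,dt$.*

*Proof.* Give each compatible pair of units the weight "buyer value minus seller value", even if this is negative. A maximum weight matching $\mathcal M$ has no negative edge, so its weight is $W$. Let $\mathcal M_t$ consist of its edges with both ends active at $t$. Then $W=\int_0^1|\mathcal M_t|\,dt$.

Suppose $|\mathcal M_t|<\nu_t$. Then there is an $\mathcal M_t$-augmenting path through active units, from a seller unit $v$ to a buyer unit $w$. Delete any edges of $\mathcal M$ at $v$ and $w$; their other ends are inactive. Now augment along the path.

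At $v$, we either start selling a unit of value at most $t$ or stop serving a buyer unit of value at most $t$. At $w$, we either start serving a unit of value above $t$ or stop selling a unit of value above $t$. No other unit changes its matched status, so the weight increases. This contradiction proves the first identity.

The same argument applies when all pairs are compatible, and then the maximum matching has size $\nu_t+c_t$. ∎

By the law of large numbers, as $|R|\to\infty$,
$$\frac{\mathbb EW^0(R)}{\rho|R|}\to\int_0^1\min(\mathbb Ez_t^+,\mathbb Ez_t^-)\,dt>0.\tag{2}$$
So on large rivers, $L$ is the fraction of welfare lost, up to a constant factor.

Fix a price. The *state* at a point of the river is the pair $(a,b)$ for the agents upstream of that point.

**Lemma 4.2.**

1. *Inserting an active seller unit anywhere either increases $a$ by one or decreases $b$ by one, and leaves the other unchanged. The symmetric statement holds for buyer units.*
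2. *The state at the head of a reach is the sum of the states at the feet of its children.*
3. *Moving downstream past a seller with $j$ active units changes $b$ to $(b-j)^+$. Moving past such a buyer changes $a$ to $(a-j)^+$. In particular, $c$ never increases along a reach.*

*Proof.* Inserting a vertex increases the size of a maximum matching by zero or one, which gives (1). Agents in different child sub-basins are incompatible, which gives (2).

For (3), insert the seller's units one at a time. Each is compatible with every buyer upstream, so it enlarges the matching exactly when $b>0$. In that case $b$ falls and $a$ is unchanged. Otherwise $c$ stays zero. Buyers are symmetric. ∎

Along a reach, the state is therefore a Markov jump process in the position $\tau\in[0,1]$. The derivative of $\mathbb E\varphi(a,b)$ is $\rho$ times the expected change in $\varphi$ on passing an agent of independent type.

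**Lemma 4.3.** *For every river $R$ and every $0\le\varepsilon\le\min(p,1-p)$,*
$$\frac1{4\alpha}\left(\frac{\mathbb Ec_p}{\rho|R|}\right)^2\le L(R)\le2\alpha\varepsilon^2+\frac{\mathbb E[b_{p+\varepsilon}+a_{p-\varepsilon}]}{\rho|R|}.$$

*Proof.* By (1), the expected number of units whose activity changes between prices $p$ and $t$ is at most $\alpha\rho|R|\,|t-p|$.

Put $\eta=\mathbb Ec_p/(\rho|R|)$, so that $\eta\le k\le\alpha$. Lemma 4.2(1) gives $\mathbb Ec_t\ge\mathbb Ec_p/2$ whenever $|t-p|\le\eta/(2\alpha)$. These prices cover a length of at least $\eta/(2\alpha)$ in $[0,1]$. Lemma 4.1 now gives the lower bound.

By Lemma 4.2(1), $b_t$ is non-increasing in $t$. Hence $c_t\le b_{p+\varepsilon}$ for $t\ge p+\varepsilon$. For $p\le t\le p+\varepsilon$, we have $\mathbb Ec_t\le\mathbb Eb_{p+\varepsilon}+\alpha\rho|R|\varepsilon$. Integrate, and treat $t\le p$ symmetrically. ∎

## 5 Arbitrary Rivers

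### 5.1 When Geography Is Free

A *trunk* is a possibly empty set $X$ of reaches that contains everything downstream of its members. Deleting it leaves a collection $\mathcal Q(X)$ of sub-basins. For $K\ge0$, define
$$\Phi_K(R)=\max_X\Big(\sum_{Q\in\mathcal Q(X)}\sqrt{|Q|}-K|X|\Big).$$
This is non-increasing in $K$, and it is computed by the recursion
$$\Phi_K(R_e)=\max\Big(\sqrt{|R_e|},\ \sum_{f\text{ child of }e}\Phi_K(R_f)-K\Big).\tag{3}$$

**Theorem 5.1.** *If $\sigma\ge k$, then every river $R$ satisfies*
$$\tfrac12\sigma\,\Phi_{2\Lambda}(R)\le\mathbb Eu_p(R)\le7\sigma\,\Phi_{\Lambda/14}(R).$$

*Proof.* We work at price $p$. Let $d_m=\mathbb E|D|$ on a river of $m$ reaches; this does not depend on its shape. Deleting the agents on a trunk $X$ changes $u$ by at most the number of their active units. Afterwards, $u$ is a sum over $\mathcal Q(X)$, and each term is at least $|D(Q)|$. So, for every $\rho>0$,
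$$\mathbb Eu(R)\ge\sum_{Q\in\mathcal Q(X)}d_{|Q|}-\mu|X|.\tag{4}$$
On $m$ reaches, $\mathbb ED^2=\sigma^2m$ and $\mathbb ED^4\le3\sigma^4m^2+k^2\sigma^2m\le4\sigma^4m^2$. Hölder's inequality gives
$$d_m\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac{\sigma\sqrt m}{2}.$$
This proves the lower bound.

For the upper bound, fix a reach $e$ and let $m=|R_e|$. If $\mathbb Ec(R_e)\le3\sigma\sqrt m$, then $\mathbb Eu(R_e)\le7\sigma\sqrt m$.

Otherwise, $\mathbb Ec(R_e)\ge k+2\sigma\sqrt m$. By Lemma 4.2(1), (F1) and Chebyshev's inequality, $\Pr[c(R_e)<k]\le1/4$. Since $c$ never increases along $e$, the same bound holds at every point of $e$. Passing an agent decreases $u$ by $|z_p|$ when $c\ge k$, and otherwise increases it by at most $|z_p|$. Thus $\mathbb Eu$ has derivative at most $-3\mu/4+\mu/4=-\mu/2$ along $e$.

In both cases,
$$\mathbb Eu(R_e)\le\max\Big(7\sigma\sqrt m,\ \sum_{f\text{ child of }e}\mathbb Eu(R_f)-\mu/2\Big).$$
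Divide by $7\sigma$ and compare with (3) by induction. ∎

Consider a sequence of rivers $R^{(j)}$ whose sizes tend to infinity. We say that geography is *free at density $\rho$* if $L(R^{(j)})\to0$.

**Corollary 5.2.** *Let $\sigma\ge k$. Geography is free if $\Phi_{\Lambda/14}(R^{(j)})=o(|R^{(j)}|)$, and only if $\Phi_{2\Lambda}(R^{(j)})=o(|R^{(j)}|)$. In particular, it is free at all large densities if and only if $\Phi_K(R^{(j)})=o(|R^{(j)}|)$ for some $K$.*

*Proof.* We have $\mathbb E|D_p|\le\sigma\sqrt{|R|}$. By Lemma 4.3 with $\varepsilon=0$, geography is therefore free exactly when $\mathbb Eu_p=o(|R|)$. Apply Theorem 5.1. ∎

**Regular self-similar rivers.** Fix integers $r>\ell\ge1$. Let $Y_0$ be a single reach. Let $Y_j$ consist of a stem of $\ell^j$ consecutive reaches whose head receives $r$ copies of $Y_{j-1}$. Then $r^j\le|Y_j|\le r^{j+1}$. The longest stream has length $|Y_j|^{h+o(1)}$, where $h=\ln\ell/\ln r$ is the *Hack exponent*.

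**Corollary 5.3.** *Geography is free on $(Y_j)$ at all large densities if and only if $h\ge1/2$.*

*Proof.* Let $\ell^2\ge r$. We show by induction that $\Phi_r(Y_j)=\sqrt{|Y_j|}$; this is clear for $j=0$. A trunk that omits part of the stem scores at most $\sqrt{|Y_j|}$. A trunk that contains the stem scores at most $r\sqrt{|Y_{j-1}|}-r\ell^j\le0$.

Let $\ell^2<r$, and fix $K$. The trunk that leaves exactly the $r^{j-i}$ copies of $Y_i$ has $\sum_{s=i+1}^j r^{j-s}\ell^s\le r^{j-i}\ell^{i+1}$ reaches. Hence
$$\Phi_K(Y_j)\ge r^{j-i}\big(r^{i/2}-K\ell^{i+1}\big).$$
For a fixed large $i$, this is at least a positive constant times $|Y_j|$. ∎

### 5.2 The Worst Binary Rivers

**Theorem 5.4.** *For large $\rho$, every binary river satisfies $L(R)=O(\rho^{-2}+|R|^{-1})$. For complete binary trees of growing height, $\liminf L=\Omega(\rho^{-2})$.*

*Proof.* Work at price $t=p+\varepsilon$, where $\varepsilon=A/\rho$ for a large constant $A$. Put $\theta=|\mathbb Ez|/k^2$, so that $A/(\alpha k^2\rho)\le\theta\le1/k$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\theta z}\le1$. Therefore $\mathbb Ee^{\theta D}\le1$ at every point of the river, and
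$$\rho\,\mathbb E(e^{\theta z^+}-1)\le\omega:=\rho\,\mathbb E(1-e^{-\theta z^-}).$$
Also, $\omega\ge\rho\theta\,\mathbb Ez_p^-/2\ge2$ if $A$ is large enough.

Passing a seller with $j$ active units changes $e^{\theta b}$ by at most $-(1-e^{-\theta j})(e^{\theta b}-1)$. Passing such a buyer changes $b$ to $\max(b,D+j)$. As $b\ge D$, this raises $e^{\theta b}$ by at most $(e^{\theta j}-1)e^{\theta D}$. So, along a reach, $\psi=\mathbb Ee^{\theta b}$ satisfies
$$\psi'\le-\omega(\psi-1)+\omega=-\omega(\psi-2).$$
Suppose $\psi\le4$ at the feet of the children. By independence, $\psi\le16$ at the head, and so $\psi\le2+14e^{-2}<4$ at the foot. By induction and Jensen's inequality, $\mathbb Eb_{p+\varepsilon}(R)\le(\ln4)/\theta=O(\rho)$. The same argument applies to $a_{p-\varepsilon}$, and Lemma 4.3 gives the upper bound.

In a large complete binary tree, take a trunk that leaves complete subtrees of a common size $m$, with $16\Lambda^2\le m\le32\Lambda^2+1$. There are $s=(|R|+1)/(m+1)$ of them, and the trunk has $s-1$ reaches. So $\Phi_{2\Lambda}\ge2\Lambda s$. Theorem 5.1 gives $\mathbb Eu_p\ge\mu s=\Omega(|R|)$. Since $\mathbb E|D_p|=o(|R|)$, Lemma 4.3 completes the proof. ∎

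## 6 Random Rivers

Shreve's river has bifurcation ratio $4$ and length ratio $2$ [16]. By Corollary 5.3, geography is free at large densities on the regular river with these ratios. The random river behaves differently.

**Theorem 6.1.** *Under the assumptions of Section 3, the limit $L_\infty(\rho)=\lim_nL(T^{(n)})$ over odd $n$ exists and is positive for every $\rho>0$. There is a constant $C$ such that, for large $\rho$,*
$$\frac{e^{-\pi\Lambda}}{C\rho}\le L_\infty(\rho)\le\frac{e^{-\pi\Lambda+C\sqrt\Lambda}}{\rho}.$$

For $m=2j+1$, counting trees by Catalan numbers gives
$$P_m:=\Pr[|T|=m]=\frac{2^{-m}}{j+1}\binom{2j}{j}=\sqrt{2/\pi}\;m^{-3/2}\big(1+O(1/m)\big).\tag{5}$$
All sums over sizes $m$ below are over odd $m$.

### 6.1 Existence and the Lower Bound

For a fixed river $R$, consider $\mathbb EW(R)-\sum_f\mathbb EW(R_f)$, where $f$ ranges over the children of the root. This quantity lies in $[0,k\rho]$, and its sum over all sub-basins telescopes to $\mathbb EW(R)$. By (F3), $\mathbb EW(T^{(n)})/n$ converges. Together with (2), this shows that $L_\infty$ exists.

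Fix an integer $M\ge1$. For $n>M$, apply (4) to the trunk of reaches whose sub-basins have more than $M$ reaches. The right side of (4) is then $\sum_eg(T^{(n)}_e)$ for the bounded function
$$g(R)=\mathbf 1_{\{|R|>M\}}\Big(\sum_{\substack{f\text{ child of the root}\\|R_f|\le M}}d_{|R_f|}-\mu\Big).$$
The root of $T$ has two children with probability $1/2$. Either child may be the small one, and the other independently has size above $M$ with probability $\Pr[|T|>M]$. So (F3) gives
$$\liminf_n\frac{\mathbb Eu_p(T^{(n)})}n\ge\Pr[|T|>M]\Big(\sum_{m\le M}P_md_m-\mu\Big).\tag{6}$$
By (F2), $d_m=\sigma\sqrt{2m/\pi}+O(1)$. With (5), this yields
$$\sum_{m\le M}P_md_m=\frac\sigma\pi\ln M+O(\sigma+1).$$
For any $\rho>0$, the right side of (6) is therefore positive once $M$ is large. Since $\mathbb E|D_p|=o(n)$, Lemma 4.3 and Jensen's inequality give $L_\infty(\rho)>0$.

For large $\rho$, take $M=\lceil e^{\pi\Lambda+C'}\rceil$ with a large constant $C'$. The last factor in (6) is then at least $\sigma$, and $\Pr[|T|>M]=\Omega(e^{-\pi\Lambda/2})$. Lemma 4.3 gives
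$$L_\infty=\Omega(\sigma^2\rho^{-2}e^{-\pi\Lambda})=\Omega(\rho^{-1}e^{-\pi\Lambda}).$$

### 6.2 The Upper Bound

We show that an exponentially small move in price lets almost all of the short side of the market trade.

**Proposition 6.2.** *There is a constant $A>0$ such that the following holds for large $\rho$. Let*
$$M=e^{\pi(\Lambda-A\sqrt\Lambda)},\qquad\varepsilon=\frac{\alpha\sigma}{\rho\sqrt M}.$$
*Then $\mathbb Ec_t(T)\le\sigma\sqrt\Lambda$ for $t=p\pm\varepsilon$.*

By symmetry between buyers and sellers, we take $t=p+\varepsilon$. Until $A$ is chosen, we use only that $e^\Lambda\le M\le e^{\pi\Lambda}$. This holds for any fixed $A$ once $\rho$ is large, so no constant below depends on $A$.

Put $\kappa=-\rho\,\mathbb Ez_t$ and $\sigma_t^2=\rho\,\mathbb Ez_t^2$. By (1), for large $\rho$,
$$\frac\sigma{\sqrt M}\le\kappa\le\frac{\alpha^2\sigma}{\sqrt M}\le1,\qquad\rho\,\mathbb Ez_t^\pm\ge\frac\mu2-1,\qquad|\sigma_t^2-\sigma^2|\le2k\le\sigma^2.\tag{7}$$

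**Confluences.** We have $a=c+D^-$ and $b=c+D^+$. So when sub-basins with values $(c_1,D_1)$ and $(c_2,D_2)$ merge, the new value of $c$ is $c_1+c_2+J$, where
$$J=\min(|D_1|,|D_2|)\,\mathbf 1_{\{D_1D_2<0\}}.$$
The term $J$ counts the surplus on one fork that faces a shortage on the other.

For $0\le q<1/2$, let $T_q$ be the random river in which each reach has two children with probability $q$ and none otherwise. Its size has exponential tails, so all the moments below are finite.

**Lemma 6.3.** *Let $(c_1,D_1)$ and $(c_2,D_2)$ come from independent copies of $T_q$ at price $t$. For large $\rho$, uniformly in $q$ and in $M\in[e^\Lambda,e^{\pi\Lambda}]$,*
$$\mathbb E[c_1J]\le\Big(\frac\sigma{2\pi}\ln M+O(\sigma\sqrt\Lambda)\Big)\mathbb Ec_1+1,\qquad\mathbb EJ^2=O(\sigma^2\Lambda).$$

**Proof idea.** Sub-basins of at most $M$ reaches contribute about $(\sigma/2\pi)\ln M$ to $\mathbb ED^+$. Much larger ones almost never have a shortage, because of the drift $\kappa$. A large surplus contributes to $J$ only up to the size of the shortage it meets. The full proof is in Section A of the supplement.

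*Proof of Proposition 6.2.* Let $c(\tau)$ be the value of $c$ at position $\tau$ on the root reach of $T_q$. Put $x=\mathbb Ec(1)$ and $y=\mathbb Ec(1)^2$. If the root has children, their sub-basins are independent copies of $T_q$. Since $q<1/2$,
$$\mathbb Ec(0)^2=q\,\mathbb E(c_1+c_2+J)^2\le y+x^2+2\,\mathbb E[c_1J]+\tfrac12\mathbb EJ^2.\tag{8}$$

Now move along the root reach. If $b\le a$, a seller changes $c$ to $(c-z^-)^+$, and a buyer does not increase $c$. So passing an agent changes $c^2$ by at most $-2cz^-+z^2$. If $a<b$, the same holds with $z^+$ in place of $z^-$. Using (7) and $\mathbb Ec(\tau)\ge x$, we integrate over the reach to obtain
$$y\le\mathbb Ec(0)^2-(\mu-2)x+2\sigma^2.\tag{9}$$

When we combine (8) and (9), the second moment $y$ cancels. By Lemma 6.3, there are positive constants $C_1,C_2$ with
$$0\le x^2-\Big(\mu-\frac\sigma\pi\ln M-C_1\sigma\sqrt\Lambda\Big)x+C_2\sigma^2\Lambda .$$
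Our choice of $M$ gives $\mu-(\sigma/\pi)\ln M=A\sigma\sqrt\Lambda$. Thus $\xi(q)=x/(\sigma\sqrt\Lambda)$ satisfies
$$\xi^2-(A-C_1)\xi+C_2\ge0.$$
Choose $A=C_1+C_2+2$. The inequality then fails at $\xi=1$, so $\xi(q)\ne1$ for all $q<1/2$.

A single reach has $c=0$, so $\xi(0)=0$. Moreover,
$$x=\sum_R\Pr[T_q=R]\,\mathbb Ec(R),\qquad\mathbb Ec(R)\le k\rho|R|.$$
Each term is a polynomial in $q$, and $\Pr[|T_q|=2j+1]\le(4q(1-q))^j$. The series therefore converges uniformly on compact subsets of $[0,1/2)$, and $\xi$ is continuous there. It follows that $\xi(q)<1$ for all $q<1/2$. Fatou's lemma, applied to the series as $q\uparrow1/2$, proves the proposition. ∎

*Proof of the upper bound in Theorem 6.1.* Fix a large $\rho$, and let $\gamma_n=\mathbb Ec_{p+\varepsilon}(T^{(n)})$. Proposition 6.2 shows that $\sum_nP_n\gamma_n<\infty$.

The growth step (F4) adds two reaches and preserves compatibility among the existing agents. Hence $|\gamma_{n+2}-\gamma_n|\le2k\rho$ by Lemma 4.2(1). Fix $\eta>0$. If $\gamma_n\ge\eta n$, then $\gamma_m\ge\eta n/2$ for all odd $m$ between $n$ and $n+\eta n/(2k\rho)$. By (5), these terms contribute $\Omega(\sqrt n)$ to the convergent series, with a constant depending on $\eta$ and $\rho$. This is impossible for large $n$, so $\gamma_n=o(n)$.

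Finally, $b_{p+\varepsilon}=c_{p+\varepsilon}+D_{p+\varepsilon}^+$. Since $D_{p+\varepsilon}$ has negative mean, $\mathbb ED^+_{p+\varepsilon}\le\sigma_t\sqrt n$. Thus $\mathbb Eb_{p+\varepsilon}=o(n)$, and likewise $\mathbb Ea_{p-\varepsilon}=o(n)$. Lemma 4.3 gives
$$L_\infty(\rho)\le2\alpha\varepsilon^2=O\big(\rho^{-1}e^{-\pi\Lambda+\pi A\sqrt\Lambda}\big).\qquad∎$$

**Remark 6.4.** In Theorem 6.1, the river grows while $\rho$ stays fixed. The obstruction in the lower bound uses sub-basins of all sizes up to about $e^{\pi\Lambda}$. The theorem therefore gives no lower bound for a particular small basin.

## 7 Future Work

We determined the leading term of $\ln L_\infty(\rho)$, but our two bounds still differ by a factor $e^{O(\sqrt\Lambda)}$. We conjecture that $e^{\pi\Lambda}L_\infty(\rho)$ is bounded by a polynomial in $\rho$. Theorem 5.1 also leaves a constant-factor gap in the density at which geography becomes free. Other directions are to let crop values or seniority depend on location, and to find the price of geography under the fairness constraints of [1].

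# Technical Supplement

## A Additional Material for Section 6

We prove Lemma 6.3. Throughout, the price is $t=p+\varepsilon$, the density $\rho$ is large, and $e^\Lambda\le M\le e^{\pi\Lambda}$. Let $N$ be the number of active units on $T_q$, so that $c\le N$ and $|D|\le N$. Conditional on $|T_q|=m$, the net demand $D$ is compound Poisson with mean $-\kappa m$ and variance $\sigma_t^2m\le2\sigma^2m$. Set
$$H=40\,\Lambda\sigma\sqrt M .$$

### A.1 Estimates for One Sub-basin

**Size.** Write $m=2j+1$ and $s=1-2q$. Then
$$\frac{\Pr[|T_q|=m]}{P_m}=(1+s)(1-s^2)^j\le1+se^{-s^2j}\le1+m^{-1/2}.$$
By (5), uniformly in $q$ and in $v>0$,
$$\begin{gathered}\Pr[|T_q|=m]\le\sqrt{2/\pi}\,m^{-3/2}+O(m^{-2}),\\ \Pr[|T_q|>v]=O(v^{-1/2}),\qquad\mathbb E\big[|T_q|;\,|T_q|\le v\big]=O(\sqrt v).\end{gathered}\tag{10}$$

**Large shortages.** Let $\theta=1/(4\sigma\sqrt M)$, which is at most $1/k$. By (7),
$$\ln\mathbb E\big[e^{\theta D}\,\big|\,|T_q|=m\big]\le m(-\theta\kappa+2\theta^2\sigma^2)\le-\frac m{8M}.$$
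So, given size $m$, the probability that $D>H$ is at most $e^{-10\Lambda-m/(8M)}$. The conditional fourth moment of $N$ is $O(\rho^4m^4)$. The Cauchy–Schwarz inequality and (10) give
$$\mathbb E[N^2;\,D>H]=O\Big(\rho^2e^{-5\Lambda}\sum_m\sqrt m\,e^{-m/(16M)}\Big)=O(\rho^2e^{-5\Lambda}M^{3/2}).$$
Since $3\pi/2<5$, for large $\rho$ we have
$$\mathbb E[N^2;\,D>H]\le1.\tag{11}$$

**Truncated means.** By (F2), given size $m$, each of $D^+$ and $D^-$ has mean at most $\sigma_t\sqrt{m/(2\pi)}+\kappa m+O(1)$. We use this for $m\le\Lambda M$, and the bound $H$ for larger sizes. Recalling that only odd $m$ occur, we obtain from (10) that
$$\mathbb E\min(H,D^\pm)\le\frac{\sigma_t}{2\pi}\ln(\Lambda M)+O\Big(\sigma+\kappa\sqrt{\Lambda M}+\frac H{\sqrt{\Lambda M}}\Big).$$
By (7), $\sigma_t=\sigma+O(1/\sigma)$ and $\kappa\sqrt M=O(\sigma)$. Hence
$$\beta:=\max_\pm\,\mathbb E\min(H,D^\pm)\le\frac\sigma{2\pi}\ln M+O(\sigma\sqrt\Lambda).\tag{12}$$

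**Tails.** Given $v>0$, put $m_0=\min\big(v^2/\sigma^2,\,v/(2\kappa)\big)$. For sizes $m\le m_0$, the mean of $D$ has absolute value at most $v/2$. Chebyshev's inequality then bounds the conditional probability of $|D|>v$ by $8\sigma^2m/v^2$. By (10),
$$\Pr[|D|>v]=O\Big(\frac{\sigma^2\sqrt{m_0}}{v^2}+\frac1{\sqrt{m_0}}\Big)=O\Big(\frac\sigma v+\sqrt{\frac\kappa v}\Big).\tag{13}$$

### A.2 Proof of Lemma 6.3

Condition on the first copy of $T_q$ and its agents. There are three cases.

1. If $D_1\le0$, then $J\le D_2^+$. By (11) and (12), its conditional mean is at most $\beta+1$.
2. If $0<D_1\le H$, then $J\le\min(H,D_2^-)$. Its conditional mean is at most $\beta$.
3. If $D_1>H$, then $c_1J\le N_1^2$. By (11), this case contributes at most $1$ to $\mathbb E[c_1J]$.

Thus $\mathbb E[c_1J]\le(\beta+1)\mathbb Ec_1+1$, and (12) gives the first claim.

If $J>H$, then one of the two copies has $D_i>H$ and $J\le N_i$. So $\mathbb E[J^2;\,J>H]\le2$ by (11). By independence, $\Pr[J>v]\le\Pr[|D|>v]^2$. Using (13),
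$$\mathbb EJ^2\le2+\sigma^2+\int_\sigma^H2v\Pr[|D|>v]^2\,dv=O\big(\sigma^2+\sigma^2\ln(H/\sigma)+\kappa H\big).$$
Finally, $\ln(H/\sigma)=O(\Lambda)$ and $\kappa H\le40\alpha^2\sigma^2\Lambda$. Hence $\mathbb EJ^2=O(\sigma^2\Lambda)$. ∎
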